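# A short global convergence proof for a double trust regions SQP method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region SQP method of Zhu and Pu [Comput. Appl. Math., 31 (2012), pp. 407-432] treats equality constraints with neither a penalty function nor a filter. Its global convergence theorem is given a direct proof from two elementary lemmas. The hypotheses are the original ones: smoothness and boundedness, a uniformly full-rank Jacobian near feasibility, and the exclusion of infeasible stationarity. They yield an asymptotically feasible subsequence, which is also asymptotically first order critical if the acceptance parameter $\beta$ is close enough to 1. The range obtained for $\beta$ is explicit and contains the range in the original proof.

**Mathematical subject classification:** 65K05, 90C30, 90C55.

**Key words:** equality constrained optimization, trust-region, SQP, h-set, global convergence.

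## 1 Introduction

The problem studied in this paper is

$$\min f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

with twice differentiable $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m\le n$.

Several SQP methods for (1.1) dispense with a penalty function. Filter methods, due to Fletcher and Leyffer [4] and analyzed by Fletcher, Leyffer and Toint [5], compare a trial point with stored pairs of objective and infeasibility values. The trust cylinder of Bielschowsky and Gomes [1] and the trust funnel of Gould and Toint [7] (see also [6]) maintain a bound on the infeasibility instead. Kiessling, Leyffer and Vanaret [8] give a streamlined analysis of a funnel method with a restoration phase. The method of Zhu and Pu [9] has no restoration phase and stores a finite list of infeasibility values, the *h-set*. The only proof of its convergence theorem known to us is the original one, which passes through twelve lemmas and draws on results of [2, 5, 7].

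We prove the same theorem, under the same hypotheses, from two lemmas and Taylor's formula. The simplification has two sources. First, the *sum* of the entries of the h-set telescopes. This gives one inequality for both kinds of iterations that change the set, and there is no need to show that the entries tend to zero. Second, both radii are bounded below, in one induction, by quantities that a rejected step does not alter. These bounds hold at every iteration. The required subsequence can then be exhibited directly, without a separate lemma on the number of successful iterations.

Some ingredients are borrowed. The invariant in Lemma 1 and the estimate (3.2) appear in [9, Lemmas 1-3], and the comparison of the Cauchy decrease with $(1-\beta)h(x_k)$ comes from [9, Lemma 12]. The induction on the radii adapts the classical argument of [2, Section 6.4]. Splitting into cases by the number of updates is customary [5, 8, 9]. Our use of $f+\gamma h$ is a variant of [5, Lemma 1], and penalty functions that appear only in the analysis are the theme of [3]. Everything we need is proved below.

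Section 2 recalls the method and Section 3 proves the theorem. Section 4 shows by an example that a restriction on $\beta$ is necessary, and Section 5 concludes.

## 2 The algorithm

**2.1 Step computation.** Norms are Euclidean, $A(x)$ is the Jacobian of $c$, and $h(x)\triangleq\frac12\|c(x)\|^2$. We write $f_k,g_k,c_k,A_k,h_k$ for the values of $f,\nabla f,c,A,h$ at $x_k$. The columns of $Z_k$ form an orthonormal basis of the null space of $A_k$, with $\|Z_k^Tv\|=0$ if that space is trivial. For a symmetric matrix $B_k$, let

$$m_k(x_k+d)\triangleq f_k+\langle g_k,d\rangle+\tfrac12\langle d,B_kd\rangle,$$

and put

$$a_k\triangleq\|A_k^Tc_k\|,\qquad \pi_k\triangleq\|Z_k^Tg_k\|.$$

The trial step is $s_k=n_k+t_k$. Its normal part satisfies $\|n_k\|\le\Delta_k^c$ and

$$h_k-\tfrac12\|c_k+A_kn_k\|^2\ge\kappa_ca_k\min\Big(\frac{a_k}{1+\|A_k^TA_k\|},\Delta_k^c\Big), \tag{2.1}$$

$$\|n_k\|\le\kappa_n\|c_k\|. \tag{2.2}$$

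Let $\chi_k\triangleq\|Z_k^T(g_k+B_kn_k)\|$. The tangential part, which is zero if $A_k$ has rank $n$, satisfies $\|t_k\|\le\Delta_k^f$ and

$$\delta_k^{f,t}\triangleq m_k(x_k+n_k)-m_k(x_k+s_k)\ge\kappa_f\chi_k\min\Big(\frac{\chi_k}{1+\|B_k\|},\Delta_k^f\Big), \tag{2.3}$$

$$\|c_k+A_ks_k\|^2\le(1-\kappa_t)\|c_k\|^2+\kappa_t\|c_k+A_kn_k\|^2. \tag{2.4}$$

As in [9], the whole step is required to obey

$$\|s_k\|\le\kappa_s\min(\Delta_k^c,\Delta_k^f). \tag{2.5}$$

Here $\kappa_c,\kappa_f,\kappa_t\in(0,1)$, $\kappa_n>0$ and $\kappa_s\ge1$ are constants. The predicted reductions of $f$ and $h$ are

$$\delta_k^f\triangleq f_k-m_k(x_k+s_k),\qquad \delta_k^c\triangleq h_k-\tfrac12\|c_k+A_ks_k\|^2.$$

**2.2 Step acceptance.** The h-set is a list $H_{k,1}\ge\dots\ge H_{k,l}$ with $l\ge2$. Initially all its entries equal a constant $u\ge\max(1,h_0)$. Fix $0<\gamma<\beta<1$ and $\zeta,\eta,\theta\in(0,1)$. The trial point is submitted to three tests:

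$$h_k=0,\qquad h(x_k+s_k)\le H_{k,1}; \tag{2.6}$$

$$h_k>0,\qquad h(x_k+s_k)\le\beta h_k; \tag{2.7}$$

$$h_k>0,\qquad f(x_k+s_k)\le f_k-\gamma h(x_k+s_k),\qquad h(x_k+s_k)\le\beta H_{k,2}. \tag{2.8}$$

The switching condition is

$$\chi_k>0,\qquad\delta_k^f\ge\zeta\delta_k^{f,t}. \tag{2.9}$$

These conditions determine the type of the iteration.

- **$f$-type:** some test is passed and (2.9) holds. The step is accepted if and only if $f_k-f(x_k+s_k)\ge\eta\delta_k^f$.
- **$h$-type:** some test is passed and (2.9) fails. The step is accepted.
- **$c$-type:** no test is passed. The step is accepted if and only if $\delta_k^c>0$ and $h_k-h(x_k+s_k)\ge\eta\delta_k^c$.

The radii depend on constants $0<\tau_2<1\le\tau_1$ and $0<\bar\Delta<\hat\Delta$. After an acceptance, each radius $\Delta$ becomes $\max(\Delta,\bar\Delta)$, except that $\Delta_k^f$ on an $f$-type iteration and $\Delta_k^c$ on a $c$-type iteration become $\min(\max(\tau_1\Delta,\bar\Delta),\hat\Delta)$. Thus both new radii are at least $\bar\Delta$.

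After a rejection, a radius is multiplied by $\tau_2$ in the following cases and is otherwise kept:

- **(R1)** $\Delta_k^f$, on an $f$-type iteration;
- **(R2)** $\Delta_k^c$, on a $c$-type iteration with $c_k\ne0$;
- **(R3)** $\Delta_k^f$, on a $c$-type iteration with $c_k=0$;
- **(R4)** $\Delta_k^f$, on a $c$-type iteration with $c_k\ne0$ and $\Delta_k^f>\bar\Delta$.

In particular, every rejection reduces at least one radius.

**2.3 The algorithm.** The method of [9] can now be summarized. We omit its multiplier estimates, which can influence the iterates only through the choice of $B_k$.

**Algorithm 1.** Choose $x_0$, $B_0$ and $\Delta_0^c,\Delta_0^f\in(\bar\Delta,\hat\Delta)$. For $k=0,1,\dots$ do the following.

**Step 1:** Compute $s_k$ as in Section 2.1.

**Step 2:** Accept or reject $s_k$, and update the radii, as in Section 2.2.

**Step 3:** On an $h$-type iteration or an accepted $c$-type iteration, replace $H_{k,1}$ by
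$$h_k^+\triangleq(1-\theta)h_k+\theta h(x_k+s_k)$$
and sort the list. Otherwise keep the list.

**Step 4:** If $s_k$ is accepted, set $x_{k+1}=x_k+s_k$ and choose a symmetric $B_{k+1}$. Otherwise keep $x_k$ and $B_k$.

## 3 Global convergence

The assumptions are those of [9].

**Assumptions A**

**A1.** The functions $f$ and $c$ are twice differentiable.

**A2.** For some $\kappa_B\ge1$, all $k$, all $i$ and all $\xi\in[x_k,x_k+s_k]$,
$$1+\max\{\|g_k\|,\|B_k\|,\|A(\xi)\|,\|\nabla^2c_i(\xi)\|,\|\nabla^2f(\xi)\|\}\le\kappa_B.$$

**A3.** The function $f$ has a lower bound on $\{x: h(x)\le u\}$.

**A4.** For some $\kappa_h,\kappa_\sigma>0$, the smallest singular value of $A(x)$ is at least $\kappa_\sigma$ whenever $h(x)\le\kappa_h$.

Let $\mathcal S$, $\mathcal H$ and $\mathcal C$ index the successful, the $h$-type and the $c$-type iterations. The h-set is updated exactly on $\mathcal U\triangleq\mathcal H\cup(\mathcal C\cap\mathcal S)$.

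Throughout this section, Assumptions A hold and no iterate is a first order critical point ($c_k=0$, $\pi_k=0$) or an infeasible stationary point ($c_k\ne0$, $a_k=0$). The theorem also excludes the following scenario, which is (3.19) in [9]:

$$|\mathcal C\cap\mathcal S|=\infty,\qquad\lim_{k\in\mathcal C\cap\mathcal S}a_k=0,\qquad\liminf_{k\in\mathcal C\cap\mathcal S}\|c_k\|>0. \tag{3.1}$$

Since $1+\|A_k^TA_k\|\le\kappa_B^2$, conditions (2.1) and (2.4) give

$$\delta_k^c\ge\kappa_t\kappa_ca_k\min\big(a_k/\kappa_B^2,\Delta_k^c\big). \tag{3.2}$$

At a feasible iterate, (2.2) and (2.4) give $n_k=0$ and $A_ks_k=0$. Hence

$$c_k=0\ \Longrightarrow\ \delta_k^c=0,\quad\chi_k=\pi_k>0,\quad\delta_k^f=\delta_k^{f,t}>0. \tag{3.3}$$

The first lemma contains all we need about the h-set.

**Lemma 1.** *If $k\in\mathcal U$, then $c_k\neq0$. For every $k$, the entries of the h-set lie in $(0,u]$ and $h_k\le H_{k,1}$. Moreover,*

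$$(1-\beta)\sum_{k\in\mathcal H}h_k+\eta\sum_{k\in\mathcal C\cap\mathcal S}\delta_k^c\le\frac{lu}{\theta}. \tag{3.4}$$

**Proof.** By (3.3), at a feasible iterate (2.9) holds and no $c$-type step is accepted. This proves the first claim.

The second claim holds for $k=0$; assume it for $k$. A rejected step changes nothing. An accepted step passes one of (2.6)-(2.8) or decreases $h$, so $h_{k+1}\le H_{k,1}$. This settles the case $k\notin\mathcal U$. If $k\in\mathcal U$, then $h_k>0$, so the new entry $h_k^+$ lies in $(0,H_{k,1}]$. Also, either $h_{k+1}\le h_k$, in which case $h_{k+1}\le h_k^+$, or (2.8) holds, in which case $h_{k+1}\le H_{k,2}$. Both $h_k^+$ and $H_{k,2}$ belong to the new list, so $h_{k+1}\le H_{k+1,1}$.

The sum of the entries starts at $lu$ and stays positive. At $k\in\mathcal U$ it falls by

$$H_{k,1}-h_k^+\ge\theta(H_{k,1}-h_{k+1}).$$

For $k\in\mathcal H$, test (2.7) or (2.8) gives $H_{k,1}-h_{k+1}\ge(1-\beta)H_{k,1}\ge(1-\beta)h_k$. For $k\in\mathcal C\cap\mathcal S$, we have $H_{k,1}-h_{k+1}\ge h_k-h_{k+1}\ge\eta\delta_k^c$. Summing over $\mathcal U$ gives (3.4). □

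We measure optimality by

$$p_k\triangleq\begin{cases}\max(0,\ \pi_k-\kappa_B\kappa_n\|c_k\|)&\text{if }c_k\ne0,\\[2pt] \min\big(\pi_k,\sqrt{H_{k,1}}\big)&\text{if }c_k=0.\end{cases}$$

By (2.2) and A2, $0\le p_k\le\chi_k$. Unlike $\chi_k$, the number $p_k$ does not depend on the trial step, so a rejection leaves both $a_k$ and $p_k$ unchanged. The second lemma exploits this.

**Lemma 2.** *There is a constant $\nu>0$ such that, for all $k$,*

$$\delta_k^c\ge\nu a_k^2,\qquad\zeta\delta_k^{f,t}\ge\nu p_k^2. \tag{3.5}$$

**Proof.** Let $r=c(x_k+s_k)-c_k-A_ks_k$. By A2 and Taylor's formula, $\|r\|\le2\kappa_B\|s_k\|$ and $\|r\|\le\frac12\sqrt m\,\kappa_B\|s_k\|^2$. By (3.2) and Lemma 1, $\|c_k+A_ks_k\|\le\|c_k\|\le\sqrt{2u}$. Hence, with $L=2\kappa_B^2+\kappa_B\sqrt{mu}$,

$$\begin{aligned}h(x_k+s_k)-h_k+\delta_k^c&=\langle c_k+A_ks_k,r\rangle+\tfrac12\|r\|^2\le L\|s_k\|^2,\\ f(x_k+s_k)-f_k+\delta_k^f&\le\kappa_B\|s_k\|^2\le L\|s_k\|^2.\end{aligned} \tag{3.6}$$

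Put $\kappa=\zeta\kappa_f\kappa_t\kappa_c$ and

$$\mu=\min\Big(\frac1{\kappa_B^2},\ \frac{\tau_2\bar\Delta}{\kappa_B\sqrt{2u}},\ \frac{\tau_2^2(1-\eta)\kappa}{L\kappa_s^2}\Big),\qquad\nu=\kappa\mu.$$

We show by induction that

$$\Delta_k^c\ge\mu a_k,\qquad\Delta_k^f\ge\mu p_k. \tag{3.7}$$

By (3.2), (2.3) and $p_k\le\chi_k$, these bounds imply (3.5) for the same $k$.

Both $a_k$ and $p_k$ are at most $\kappa_B\sqrt{2u}$, so any radius of size at least $\tau_2\bar\Delta$ satisfies its bound in (3.7). This covers $k=0$, the radii after an acceptance, and a radius reduced by (R4).

Now let (3.7), and hence (3.5), hold at a rejected iteration $k$. Since $a_{k+1}=a_k$ and $p_{k+1}=p_k$, only a radius $\Delta$ reduced by (R1), (R2) or (R3) remains to be checked. In these cases the reason for the rejection, combined with (3.6), gives

$$\begin{array}{ll}\text{(R1)}&L\|s_k\|^2\ge(1-\eta)\delta_k^f\ge(1-\eta)\nu p_k^2,\\[2pt] \text{(R2)}&L\|s_k\|^2\ge(1-\eta)\delta_k^c\ge(1-\eta)\nu a_k^2,\\[2pt] \text{(R3)}&L\|s_k\|^2\ge h(x_k+s_k)>H_{k,1}\ge p_k^2.\end{array}$$

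The first line uses (2.9). The second uses $\delta_k^c>0$, which holds because $a_k>0$. The third uses (3.3) and the failure of (2.6).

Let $q=a_k$ in case (R2) and $q=p_k$ otherwise. Since $\nu<1$, in all three cases (2.5) yields

$$L\kappa_s^2\Delta^2\ge(1-\eta)\kappa\mu q^2\ge L\kappa_s^2\mu^2q^2/\tau_2^2.$$

So the new radius $\tau_2\Delta$ is at least $\mu q$, and the induction is complete. □

The main result follows. It is Theorem 1 of [9], with the phrase "sufficiently close to 1" made explicit.

**Theorem 1.** *Let Assumptions A hold for Algorithm 1. Assume that no iterate is a first order critical point or an infeasible stationary point, and that (3.1) does not occur. Then there is an infinite index set $\mathcal K$ with*

$$\lim_{k\in\mathcal K}c_k=0.$$

*If, in addition,*

$$1-\frac{2\eta\kappa_t\kappa_c\kappa_\sigma^2}{\kappa_B^2}\le\beta<1, \tag{3.8}$$

*then*

$$\lim_{k\in\mathcal K}Z_k^Tg_k=0,$$

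*and every accumulation point of $\{x_k\}_{k\in\mathcal K}$ is a first order critical point.*

**Proof.** In each of four exhaustive cases we find $\mathcal K$ along which $c_k\to0$ and, given (3.8), $p_k\to0$. By (2.2), $c_k\to0$ implies $n_k\to0$. Also, $|m_k(x_k+d)-f_k|\le\kappa_B(\|d\|+\|d\|^2)$. Therefore, along any subsequence, Lemma 2 gives

$$c_k\to0\ \text{ and }\ s_k\to0\quad\Longrightarrow\quad\delta_k^{f,t}\to0\quad\Longrightarrow\quad p_k\to0. \tag{3.9}$$

*Case 1: $\mathcal H$ is infinite.* Take $\mathcal K=\mathcal H$. By (3.4), $c_k\to0$ along $\mathcal K$. Since (2.9) fails on $\mathcal K$, either $p_k=\chi_k=0$ or

$$(1-\zeta)\delta_k^{f,t}<\delta_k^{f,t}-\delta_k^f=m_k(x_k+n_k)-f_k.$$

The right side tends to zero along $\mathcal K$, so $p_k\to0$ by Lemma 2.

*Case 2: $\mathcal C\cap\mathcal S$ is infinite.* By (3.4) and Lemma 2, $a_k\to0$ along $\mathcal C\cap\mathcal S$. As (3.1) does not occur, $c_k\to0$ along some infinite $\mathcal K\subset\mathcal C\cap\mathcal S$.

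Assume (3.8), and let $k\in\mathcal K$ be so large that $h_k\le\kappa_h$. Then $a_k^2\ge2\kappa_\sigma^2h_k$ by A4. The step is accepted, $h_k>0$, and (2.7) fails. Hence

$$\eta\delta_k^c\le h_k-h_{k+1}<(1-\beta)h_k\le\eta\kappa_t\kappa_c\,a_k^2/\kappa_B^2.$$

Comparison with (3.2) shows that $\Delta_k^c<a_k/\kappa_B^2$. Thus $s_k\to0$ along $\mathcal K$ by (2.5), and (3.9) applies.

*Case 3: $\mathcal U$ is finite and $\mathcal S$ is infinite.* All large $k\in\mathcal S$ are $f$-type, so by (2.9) and Lemma 2,

$$f_k-f_{k+1}\ge\eta\zeta\delta_k^{f,t}\ge\eta\nu p_k^2.$$

The sequence $f_k$ is thus eventually nonincreasing, and it is bounded below by Lemma 1 and A3. Hence $p_k\to0$ along $\mathcal S$.

If infinitely many $k\in\mathcal S$ have $c_k=0$, let $\mathcal K$ consist of these. Otherwise all large $k\in\mathcal S$ satisfy (2.7) or (2.8). Since $f_{k+1}\le f_k$, either test gives

$$(f_k+\gamma h_k)-(f_{k+1}+\gamma h_{k+1})\ge\gamma(1-\beta)h_k.$$

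The sequence $f_k+\gamma h_k$ is bounded below and unchanged by rejections. So $h_k\to0$ along $\mathcal S$, and we take $\mathcal K=\mathcal S$.

*Case 4: $\mathcal S$ is finite.* Eventually $x_k$ is constant, and each iteration multiplies a radius by $\tau_2$ and increases neither. So $s_k\to0$ by (2.5). Since $\nu a_k^2\le\delta_k^c\le a_k\|s_k\|$, the final value of $a_k$ is zero. Infeasible stationary points are excluded, so $c_k=0$ for large $k$. Then (3.9) applies with $\mathcal K=\mathbb N$.

Now assume (3.8). At infeasible iterates, $\pi_k\le p_k+\kappa_B\kappa_n\|c_k\|$. By Lemma 1, feasible iterates occur in $\mathcal K$ only in Cases 3 and 4. There $H_{k,1}$ is eventually a positive constant, so $p_k\to0$ forces $\pi_k=p_k$ at all such iterates with $k$ large. Hence $\pi_k\to0$ along $\mathcal K$.

Finally, let $x^*$ be an accumulation point of $\{x_k\}_{k\in\mathcal K}$, so that $c(x^*)=0$. Let $\lambda_k$ minimize $\|g_k+A_k^T\lambda\|$. The minimum value is $\pi_k$, and A4 gives $\kappa_\sigma\|\lambda_k\|\le\|A_k^T\lambda_k\|\le\|g_k\|\le\kappa_B$ for large $k\in\mathcal K$. Along a further subsequence, $(x_k,\lambda_k)\to(x^*,\lambda^*)$. By continuity, $\nabla f(x^*)+A(x^*)^T\lambda^*=0$. □

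**Remarks.** i) The proof of [9, Lemma 12] requires

$$1-\beta\le\frac{2\eta\kappa_t\kappa_c\kappa_\sigma^2}{\kappa_C}\cdot\frac{\tau_2(1-\eta)\kappa_t\kappa_c}{\kappa_s^2},$$

where $\kappa_C>\kappa_B^2$ is a Taylor constant. The second factor is less than 1, so every such $\beta$ satisfies (3.8). ii) Condition (3.8) and the exclusion of (3.1) are used only in Case 2.

## 4 An example

The second conclusion of Theorem 1 can fail for any prescribed $\beta\in(0,1)$ if (3.8) is dropped. Choose $r\in(\sqrt\beta,1)$ and consider

$$\min y^2\quad\text{s.t.}\quad z=0,\qquad x=(y,z)\in\mathbb R^2.$$

Take $x_0=(1,1)$, $B_k=0$, $u=\tau_1=\bar\Delta=1$, $\hat\Delta=4$ and $\Delta_0^c=\Delta_0^f=3$. At $x_k=((-1)^k,r^k)$, use the steps

$$n_k=\big(0,-(1-r)r^k\big),\qquad t_k=\big(-2(-1)^k,0\big).$$

With both radii equal to 3, these satisfy (2.1)-(2.5) for $\kappa_c=1-r^2$, $\kappa_n=\kappa_s=1$ and any $\kappa_f,\kappa_t\in(0,1)$.

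We have $h(x_k+s_k)=r^2h_k>\beta h_k>0$ and $f(x_k+s_k)=f_k$, so the iteration is $c$-type. The constraint is linear, so the step is accepted and the radii remain 3.

Assumptions A hold, no iterate is critical or infeasible stationary, and (3.1) does not occur because $c_k\to0$. Yet $\pi_k=2$ for all $k$, and the accumulation points $(\pm1,0)$ are not critical. The admissible range of $\beta$ must therefore depend on the accuracy $\kappa_c$ of the normal steps, as (3.8) does.

## 5 Conclusions

Under the hypotheses of Zhu and Pu, the global convergence of their method rests on two estimates: the summability bound (3.4) from the h-set and the quadratic bounds (3.5) on the predicted reductions. Together they give an asymptotically feasible subsequence for every $\beta\in(0,1)$, and asymptotic criticality along it when (3.8) holds. Like the original analysis, the argument relies on the coupling (2.5) between the step and the two radii.
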